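\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{nota}[thm]{Notation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\GG}{\mathscr{G}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1.}}

\title{\bf On Minimal-Energy Stabilization of Spin-$\frac12$ Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much control energy $\E\int_0^\infty u_t^2dt$ is needed to steer a spin-$\frac12$ system, measured with strength $M$ and efficiency $\eta\in(0,1]$, to a chosen eigenstate of the measurement. For initial states that are diagonal in the measurement basis, we compute the infimum over all causal controls exactly. It equals $(1-\eta)M$ times the initial infidelity at zero detuning, and detuning multiplies it by an explicit factor between $1$ and $2$. With a perfect detector the infimum is zero for every initial state. These values are approached by smooth, exponentially stabilizing state feedbacks. At zero detuning and for diagonal initial states, we find the sharp exponential order at which the preparation time diverges as the energy tends to its infimum. Finally, for $N$-level systems with a nondegenerate non-demolition measurement, a connected control graph and a diagonal initial state, we show that the infimum has exact order $1-\eta$ as $\eta\to1$.
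\end{abstract}

\section{Introduction}
Continuous measurement of $\sigma_z$ makes a spin-$\frac12$ system collapse to one of two eigenstates, with the probabilities given by the Born rule~\cite{adler}. A transverse field that depends on the measurement record can impose the outcome~\cite{vhsm,mvh,tsumura}. Liang, Amini and Mason~\cite{lam} obtained almost sure exponential convergence to the target $\bar\rho$ with the controller
\begin{equation}\label{eq:lam}
u=\alpha\,\big(1-\Tr(\rho\bar\rho)\big)^{\beta/2}-\gamma\,\Tr\big(i[\sigma_y,\rho]\bar\rho\big),
\end{equation}
and discussed informally how $\alpha,\beta,\gamma$ affect the speed. Exponential stabilization has since been extended to $N$-level systems~\cite{lam2,csr}; see~\cite{review} for a recent survey.

The result of~\cite{lam} allows both gains $\alpha$ and $\gamma$ to be arbitrarily small. Hence no minimal \emph{amplitude} is needed to overrule the Born rule. A weaker field, however, has to act for longer. Is there a minimal \emph{energy} $\En=\E\int_0^\infty u_t^2dt$, and can a controller as simple as~\eqref{eq:lam} approach it? Here energy is meant in the control-theoretic sense, not as thermodynamic work.

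Quadratic control costs for monitored qubits appear in the Bellman equations of~\cite{beb}, and limits on the fidelity under amplitude constraints and decoherence are given in~\cite{ky}. The closest work that we know is that of Bugu and Ozaydin~\cite{bo}. They consider the same model at zero detuning, started at the antipodal eigenstate. They bound from below the \emph{product} of $\En$ and the integrated mean squared infidelity, and find the sharp constant in the high-energy limit. Such a bound gives no positive floor for $\En$ itself. On the other hand, a weak constant field at zero detuning produces jumps at rate $u^2/M$, whatever the efficiency~\cite{bbt}. This suggests a floor of $M$ per unit of transferred probability. We show that the true floor is $(1-\eta)M$: only the undetected part of the measurement has to be paid for.

We make three contributions. First, we determine the minimal energy for every efficiency $\eta\in(0,1]$, every detuning and every diagonal initial state (Theorem~\ref{thm:main}). The controller~\eqref{eq:lam}, with $\gamma$ just above an explicit threshold and $\alpha$ small, approaches this optimum when the detector is perfect or the detuning is moderate. We design another controller for the remaining case. Second, at zero detuning and for diagonal initial states, we determine the low-energy end of the trade-off between energy and time (Theorem~\ref{thm:time}). For instance, in the setting of~\cite{bo} with $\eta=1$, the least integrated mean squared infidelity is $\exp((8+o(1))M/\En)$ as $\En\to0$, whereas the product bound is of order $1/\En$. Third, we show that the order $1-\eta$ persists, as $\eta\to1$, for $N$-level systems with a nondegenerate non-demolition measurement and a connected control graph (Theorem~\ref{thm:N}).

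Several ingredients are borrowed. Our lower bound starts from a quadratic storage function in the sense of~\cite{willems}. Square roots of the infidelity serve as Lyapunov functions in~\cite{lam,csr}, fractional powers of quadratic forms are classical in stochastic stability~\cite{khas}, and weighted sums of populations are used in~\cite{amini}. Waiting for an unwanted collapse and then acting is the principle of the protocols in~\cite{mvh,csr,bo}. Control with vanishing energy was introduced for linear systems in~\cite{pz}. Rare measurement records, on which our controllers rely, also govern the purification rates computed in~\cite{liu}.

Section~\ref{sec:pre} fixes the model and states the main theorem. Its lower bound is proved in Section~\ref{sec:low} and its upper bound in Section~\ref{sec:up}. Section~\ref{sec:time} treats the preparation time and Section~\ref{sec:N} the $N$-level case.

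\section{Preliminaries}\label{sec:pre}
\subsection{System description}
Let $W_t$ be a standard Wiener process with respect to a filtration $(\mathcal F_t)$, and let $\mathcal S$ be the set of $2\times2$ density matrices. As in~\cite{lam}, the Bloch coordinates of $\rho_t\in\mathcal S$ obey
\begin{equation}\label{eq:sme}
\begin{aligned}
dx_t&=\big(-\omega y_t-\tfrac M2x_t+u_tz_t\big)dt-\sqrt{\eta M}\,x_tz_t\,dW_t,\\
dy_t&=\big(\omega x_t-\tfrac M2y_t\big)dt-\sqrt{\eta M}\,y_tz_t\,dW_t,\\
dz_t&=-u_tx_t\,dt+\sqrt{\eta M}\,(1-z_t^2)\,dW_t,
\end{aligned}
\end{equation}
with $M>0$, $\eta\in(0,1]$ and detuning $\omega$ (written $\omega_{eg}$ in~\cite{lam}). The changes of sign $(x,y,z,W)\mapsto-(x,y,z,W)$ and $(y,\omega)\mapsto-(y,\omega)$ preserve~\eqref{eq:sme}. We may therefore assume that the target $\bar\rho$ is the pole $z=1$ and that $\omega\ge0$. Put
\[
a=\frac{1+z}2,\quad b=\frac{1-z}2,\quad v=\begin{pmatrix}x\\y\end{pmatrix},\quad
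\kappa=\eta M,\quad \mu=\frac{(1-\eta)M}2,\quad
A=\begin{pmatrix}-\mu&-\omega\\ \omega&-\mu\end{pmatrix}.
\]
Thus $b=1-\Tr(\rho\bar\rho)$ is the infidelity, $\rho$ is diagonal if and only if $v=0$, and positivity of $\rho$ reads
\begin{equation}\label{eq:pos}
|v|^2\le4ab .
\end{equation}
With $e_1=(1,0)^\top$, system~\eqref{eq:sme} becomes
\begin{equation}\label{eq:vb}
dv=\big(Av-\tfrac\kappa2v+uz\,e_1\big)dt-\sqrt\kappa\,zv\,dW,\qquad
db=\tfrac12ux\,dt-2\sqrt\kappa\,ab\,dW .
\end{equation}

A control is \emph{admissible} if it is progressively measurable and $\E\int_0^tu_s^2ds<\infty$ for all $t$. It may use the whole past, as well as independent randomness. The equation is well posed for such controls, since its coefficients are uniformly Lipschitz on $\mathcal S$ in the frame rotating with the field.

A \emph{feedback law} is a function $u(\rho)$, locally Lipschitz on $\mathcal S\setminus\{\bar\rho\}$, such that $|u|\le C\sqrt b$ for some $C$. Under a feedback law, $\log b_t$ has bounded drift and diffusion coefficients by~\eqref{eq:pos}. Hence $\bar\rho$ is an equilibrium that is never reached from another state, as in~\cite[Appendix]{lam}.

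\begin{nota}
We write It\^o's formula as $df(\rho_t)=\LL f\,dt+\GG f\,dW_t$, where $\LL$ depends on the current value of $u$. For example,
\begin{equation}\label{eq:sqrt}
\LL\sqrt b=\frac{ux}{4\sqrt b}-\frac\kappa2a^2\sqrt b .
\end{equation}
The letters $c,C$ denote positive constants that do not depend on the state and may change from line to line.
\end{nota}

\subsection{Control energy and stochastic stability}
\begin{defi}
An admissible control is \emph{stabilizing} from $\rho_0$ if $b_t\to0$ almost surely. Its \emph{energy} is $\En(u)=\E\int_0^\infty u_t^2dt$. The \emph{minimal energy} $\En_*(\rho_0)$ is the infimum of $\En(u)$ over the stabilizing controls.

A feedback law is \emph{exponentially stabilizing} if there are $c,C>0$ such that, for every $\rho_0$,
\[
\E\sqrt{b_t}\le C\sqrt{b_0}\,e^{-ct}\quad\text{for all }t\ge0,\qquad
\limsup_{t\to\infty}\tfrac1t\log\sqrt{b_t}\le-c\quad\text{a.s.}
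\]
\end{defi}
The Bures distance to $\bar\rho$ lies between $\sqrt b$ and $\sqrt{2b}$. The last two properties thus give exponential stability in mean and almost surely, in the sense of~\cite{lam}.

Let $R=\sqrt{\mu^2+\omega^2}$ and
\begin{equation}\label{eq:lambda}
\lambda_*=\begin{cases}
0,&\mu=0,\\[2pt]
\mu+\omega^2/\mu,&\mu>0,\ 3\omega^2\le\mu^2\quad\text{(moderate detuning)},\\[2pt]
4\mu\omega/(R+\omega),&\mu>0,\ 3\omega^2>\mu^2\quad\text{(large detuning)}.
\end{cases}
\end{equation}
Note that $(1-\eta)M\le2\lambda_*\le2(1-\eta)M$, with equality on the left when $\omega=0$.

\begin{thm}[Minimal energy]\label{thm:main}
If $\rho_0$ is diagonal, or if $\eta=1$, then
\[
\En_*(\rho_0)=2\lambda_*\big(1-\Tr(\rho_0\bar\rho)\big).
\]
For diagonal $\rho_0\ne\bar\rho$ the infimum is not attained. For every $\varepsilon>0$ there is a smooth, exponentially stabilizing feedback law whose energy is at most $2\lambda_*b_0+\varepsilon$ from every $\rho_0\in\mathcal S$.
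\end{thm}

The following interpretation is not used in the proofs. When $\mu>0$, the number $1/\lambda_*$ is the maximum over $\phi\in\mathbb R$ of
\[
\frac12\Big[\frac{\mu}{\mu^2+(\phi-\omega)^2}+\frac{\mu}{\mu^2+(\phi+\omega)^2}\Big].
\]
This is the usual response to a weak field of frequency $\phi$ (compare~\cite{kk}), with the linewidth $M/2$ replaced by its undetected part $\mu$. The two peaks merge when $3\omega^2\le\mu^2$.

\section{Lower Bound on the Energy}\label{sec:low}
In this section $\mu>0$. Let $\nu=\omega/\mu$ for moderate detuning and $\nu=\mu/(R+\omega)=(R-\omega)/\mu$ for large detuning. Set
\[
n=\mu+\frac{2\omega\nu}{1-\nu^2},\qquad \Omega=\omega\,\frac{1+\nu^2}{1-\nu^2},\qquad X=x-\nu y,\qquad Y=y-\nu x .
\]
For large detuning we have $\mu(1-\nu^2)=2\omega\nu$, so that $n=2\mu$ and $\Omega=R$. In both cases,
\begin{equation}\label{eq:par}
0\le\nu\le1/\sqrt3,\qquad n\le2\mu,\qquad \lambda_*=n(1-\nu^2),\qquad \lambda_*x=n(X+\nu Y).
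\end{equation}
In the coordinates $(X,Y)$, the auxiliary deterministic system $\dot v=Av-ue_1$ reads
\begin{equation}\label{eq:XY}
\dot X=-nX-\Omega Y-u,\qquad \dot Y=\Omega X-(2\mu-n)Y+\nu u .
\end{equation}

\begin{lem}\label{lem:kyp}
Let $P_-$ be the symmetric matrix with $v^\top P_-v=\frac n2(X^2+Y^2)$. For all $u\in\mathbb R$ and $v\in\mathbb R^2$,
\[
Q(u,v):=u^2+\lambda_*u\,e_1\cdot v-2P_-v\cdot(Av-ue_1)\ge0 .
\]
\end{lem}
\begin{proof}
By~\eqref{eq:par} and~\eqref{eq:XY},
$Q=u^2+nu(X+\nu Y)-n(X\dot X+Y\dot Y)=(u+nX)^2+n(2\mu-n)Y^2$.
\end{proof}

This is the inequality that we need at the antipodal eigenstate $z=-1$. The next proof extends it to the whole Bloch ball with no loss in the constant.

\begin{thm}\label{thm:low}
Let $\eta<1$. There is $c>0$ such that, for every $\rho_0\in\mathcal S$, every admissible control and every $t\ge0$,
\begin{equation}\label{eq:low}
\E\int_0^t(1-c\,a_s)\,u_s^2\,ds\ \ge\ 2\lambda_*\,(b_0-\E b_t)-3\mu|v_0|^2 .
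\end{equation}
\end{thm}
\begin{proof}
We construct a smooth function $q$ with $0\le q\le3\mu|v|^2$ such that $J=2\lambda_*b-q$ satisfies
\begin{equation}\label{eq:sub}
u^2+\LL J\ge c\,a\,u^2\qquad\text{for all }u\in\mathbb R,\ \rho\in\mathcal S .
\end{equation}
It\^o's formula then gives~\eqref{eq:low}.

\step{1} The matrix $P_-$ has eigenvectors $f_1=(1,-1)^\top/\sqrt2$ and $f_2=(1,1)^\top/\sqrt2$, with eigenvalues $p_1=\frac n2(1+\nu)^2\le3\mu$ and $p_2=\frac n2(1-\nu)^2$. Define
\[
P(a)=\big(a\,p_1^{-1}I+b\,P_-^{-1}\big)^{-1},\qquad q=v^\top P(a)v .
\]
The eigenvalues of $P(a)$ on $f_1,f_2$ are $p_1$ and $p(a)=(a/p_1+b/p_2)^{-1}\le p_1$, so $0\le q\le3\mu|v|^2$. The functions $ab\,p_1$ and $ab\,p(a)$ are concave in $a$, the latter being half the harmonic mean of $bp_1$ and $ap_2$. Hence the last term in Lemma~\ref{lem:gen} of the appendix is nonpositive.

\step{2} Put $w=P(a)v$, $v_+=w/p_1$ and $v_-=P_-^{-1}w$. Then
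\[
v=av_++bv_-,\qquad v^\top P'(a)v=w\cdot(v_--v_+).
\]
We insert these relations and $z=a-b$ in Lemma~\ref{lem:gen}, and use $w\cdot Aw=-\mu|w|^2$. This gives
\begin{equation}\label{eq:split}
u^2+\LL J\ \ge\ b\,Q(u,v_-)+a\Big[u^2-r\,u\,e_1\cdot w+\frac{2\mu}{p_1}|w|^2\Big]+\frac{ux}2\,w\cdot(v_--v_+),
\end{equation}
where $r=2-\lambda_*/p_1=4\nu/(1+\nu)\in[0,\frac32]$. The first term is nonnegative by Lemma~\ref{lem:kyp}.

\step{3} If $ab=0$, then $v=0$ and~\eqref{eq:sub} is clear. Otherwise, since
$b(v_--v_+)=v-v_+=(1-p(a)/p_1)(f_2\cdot v)f_2$, the last term of~\eqref{eq:split} equals $a\,u\,s\,f_2\cdot w$ with
\[
s=\Big(1-\frac{p(a)}{p_1}\Big)\frac{(e_1\cdot v)(f_2\cdot v)}{2ab}.
\]
The quadratic form $(e_1\cdot v)(f_2\cdot v)$ has eigenvalues $\frac12(\frac1{\sqrt2}\pm1)$. By~\eqref{eq:pos}, we get $|s-\frac1{\sqrt2}|\le1$, and therefore
\[
2\,|sf_2-re_1|^2=r^2+(\sqrt2s-r)^2\le r^2+\big(|r-1|+\sqrt2\big)^2<(4-r)^2=\frac{16}{(1+\nu)^2}\le\frac{16\mu}{p_1}.
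\]
The strict inequality amounts to $(|r-1|+\sqrt2)^2<16-8r$. It holds at $r=0$ and at $r=\frac32$, hence in between by convexity. Thus $|sf_2-re_1|^2\le(1-c)\,8\mu/p_1$ for some $c>0$ independent of the state, and
\[
u^2+\LL J\ge a\Big[u^2+u\,(sf_2-re_1)\cdot w+\frac{2\mu}{p_1}|w|^2\Big]\ge c\,a\,u^2 .\qedhere
\]
\end{proof}

\section{Exponential Stabilization with Almost Minimal Energy}\label{sec:up}
\subsection{Escape from the antipodal eigenstate}
The first term of~\eqref{eq:lam} spends energy at rate $\alpha^2$ while the state is near the antipodal eigenstate. Its cost is negligible if the state escapes in a time $o(\alpha^{-2})$. The next theorem obtains such an escape from instability of the linearized system in mean square. Almost sure instability is not required.

\begin{thm}\label{thm:escape}
Let $(u_\alpha)_{0<\alpha\le1}$ be feedback laws. Suppose that there are $k\in\mathbb R^2$, a $C^2$ function $J$ on $\mathcal S$ and constants $c,C$, all independent of $\alpha$, such that on $\mathcal S\setminus\{\bar\rho\}$:
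\begin{enumerate}
\item[(i)] $|u_\alpha-\alpha+k\cdot v|\le Ca(|v|+\alpha)$, and $A+e_1k^\top$ has an eigenvalue $\zeta$ with $\operatorname{Re}\zeta>0$;
\item[(ii)] $cb\le J\le Cb$, $\ |\GG J|\le CaJ$, and $\LL\sqrt J\le(C\alpha^2-ca^2)\sqrt J$ under $u_\alpha$.
\end{enumerate}
Then there are $p<2$ and $C'$ such that, for all small $\alpha$, the law $u_\alpha$ is exponentially stabilizing and
\begin{equation}\label{eq:escape}
\alpha^2\,\E\int_0^\infty b_t\,dt\le C'\alpha^{2-p}\qquad\text{for every }\rho_0\in\mathcal S .
\end{equation}
\end{thm}
\begin{proof}
All constants below are independent of $\alpha$.

\step{1} Let $l^\top(A+e_1k^\top)=\zeta l^\top$ with $l\in\mathbb C^2\setminus\{0\}$. If $l^\top e_1=0$, then $\zeta$ would be an eigenvalue of $A$, whose eigenvalues have real part $-\mu\le0$. We can thus normalize $l^\top e_1=1$. Since $z=-1+2a$, condition (i) and~\eqref{eq:vb} show that $w=l^\top v$ satisfies
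\[
dw=\big[(\zeta-\tfrac\kappa2)w-\alpha+O\big(a(|v|+\alpha)\big)\big]dt-\sqrt\kappa\,zw\,dW .
\]
Put $w_\alpha=\alpha/(\zeta+\frac\kappa2)$ and $\Psi=|w-w_\alpha|^2+|w_\alpha|^2$, which is comparable to $|w|^2+\alpha^2$. We have $(\zeta-\frac\kappa2)w-\alpha=(\zeta-\frac\kappa2)(w-w_\alpha)-\kappa w_\alpha$ and $z^2=1-4ab$. It follows that
\[
\LL\Psi=2\operatorname{Re}\zeta\,|w-w_\alpha|^2+\kappa|w_\alpha|^2+O\big(a\Psi+a|v|\sqrt\Psi\big),\qquad |\GG\Psi|\le C\Psi .
\]
The first two terms add up to at least $\min(2\operatorname{Re}\zeta,\kappa)\,\Psi$. For $F=\Psi^{p/2}$,
\[
\frac{\LL F}F=\frac p2\,\frac{\LL\Psi}\Psi-\frac{p(2-p)}8\Big(\frac{\GG\Psi}\Psi\Big)^2 .
\]
Hence we can fix $p\in[\frac43,2)$ so close to $2$ that $\LL F\ge cF-CaF-Ca|v|F^{1-1/p}$. The function $F$ is bounded, and $(a|v|)^p\le4a^{3p/2}\le4a^2$ by~\eqref{eq:pos}. Young's inequality now yields
\begin{equation}\label{eq:F}
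\LL F\ge cF-Ca^2,\qquad |\GG F|\le CF,\qquad c\alpha^p\le F\le C .
\end{equation}

\step{2} Let $U=(B-F)\sqrt J$, where $B$ is a constant larger than twice the upper bound on $F$. Then $U$ is comparable to $\sqrt b$. By (ii) and~\eqref{eq:F}, with constants independent of $B$,
\[
\frac{\LL U}{\sqrt J}=(B-F)\frac{\LL\sqrt J}{\sqrt J}-\LL F-\frac{\GG F\,\GG J}{2J}
\le CB\alpha^2-cBa^2-cF+Ca^2+CaF .
\]
We bound $CaF$ by $\frac c2F+Ca^2$, and then fix $B$ so large that the terms in $a^2$ have a nonpositive sum. Since $F\ge c\alpha^p$ and $p<2$, we get $\LL U\le-c\alpha^pU$ for small $\alpha$. Therefore $e^{c\alpha^pt}U(\rho_t)$ is a nonnegative supermartingale. It is almost surely bounded, and $\E\sqrt{b_t}\le C\sqrt{b_0}\,e^{-c\alpha^pt}$. Integrating this bound gives~\eqref{eq:escape}.
\end{proof}

\subsection{Feedback controller design}
\subsubsection*{1) Perfect detection or moderate detuning}
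In our coordinates the controller~\eqref{eq:lam} is $u_\alpha=\alpha b^{\beta/2}-\gamma x$. Define
\[
\gamma_c=\min\{2\mu,\ \mu+\omega^2/\mu\}\quad\text{if }\mu>0,\qquad \gamma_c=0\quad\text{if }\mu=0 .
\]
Thus $\gamma_c=\lambda_*$ when $\eta=1$ or when the detuning is moderate.

\begin{thm}\label{thm:lam}
Fix $\beta\ge1$ and $\gamma>\gamma_c$. The controller~\eqref{eq:lam} is exponentially stabilizing for all small $\alpha>0$, and
\[
\lim_{\alpha\to0}\En(u_\alpha)=2\gamma b_0\qquad\text{uniformly in }\rho_0\in\mathcal S .
\]
\end{thm}
\begin{proof}
Take $k=\gamma e_1$. The matrix $A+e_1k^\top$ has trace $\gamma-2\mu$ and determinant $\mu^2+\omega^2-\gamma\mu$. Either the former is positive or the latter is negative. Together with $1-b^{\beta/2}\le Ca$, this gives condition (i) of Theorem~\ref{thm:escape}. Since $u_\alpha x\le\alpha^2b/(4\gamma)$, formula~\eqref{eq:sqrt} gives condition (ii) with $J=b$.

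So $u_\alpha$ is exponentially stabilizing for small $\alpha$, and its energy is finite because $u_\alpha^2\le Cb$. By~\eqref{eq:vb}, $\E\int_0^\infty u_\alpha x\,dt=-2b_0$. The identity $u_\alpha^2=-\gamma u_\alpha x+\alpha b^{\beta/2}u_\alpha$, the Cauchy--Schwarz inequality and~\eqref{eq:escape} give
\[
|\En(u_\alpha)-2\gamma b_0|\le\big(C\alpha^{2-p}\,\En(u_\alpha)\big)^{1/2},
\]
from which the limit follows.
\end{proof}

\subsubsection*{2) Large detuning}
Here $\gamma_c>\lambda_*$, so Theorem~\ref{thm:lam} does not reach the lower bound. We feed back $X$ instead of $x$, with a gain that decreases slowly on the logarithmic scale of $a$.

Since $R-2\mu\nu=2\omega-R>0$, we can fix $g_0>1$ with $R>2\mu\nu g_0$. For $\theta\in(0,\frac12)$, choose a smooth function $g:[0,1]\to[0,g_0]$ such that
\begin{equation}\label{eq:g}
g=g_0\text{ near }0,\qquad g=0\text{ on }[\theta,1],\qquad |ag'(a)|+|a^2g''(a)|\le\theta .
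\end{equation}
One may take $g(a)=g_0\psi(K^{-1}\log(a/\theta))$ with $K$ large, where $\psi$ is a smooth cutoff equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$.

\begin{thm}\label{thm:large}
Assume $\mu>0$ and $3\omega^2>\mu^2$, and let $\varepsilon\in(0,1)$. If $\theta$ is small enough, the feedback law
\[
u_\alpha=\alpha b-2\mu\,g(a)\,(x-\nu y)
\]
is exponentially stabilizing for all small $\alpha>0$, and $\En(u_\alpha)\le(2\lambda_*+8\varepsilon)b_0+o(1)$ as $\alpha\to0$, uniformly in $\rho_0\in\mathcal S$.
\end{thm}
\begin{proof}
Write $u=u_\alpha=\alpha b+u^0$ with $u^0=-2\mu gX$. In Steps 1 and 2, the constants $C$ and those in $O(\cdot)$ are independent of $\theta,\varepsilon,\alpha$.

\step{1} For a constant $g\in[0,g_0]$, system~\eqref{eq:XY} with input $u^0$ is
$\dot X=2\mu(g-1)X-RY$, $\dot Y=(R-2\mu\nu g)X$. Along it, the nonnegative quadratic form
\[
q_g(v)=\mu g\Big[X^2+\frac{R-2\mu\nu}{R-2\mu\nu g}\,Y^2\Big]
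\]
has derivative
\begin{equation}\label{eq:exact}
\dot q_g=4\mu^2g\big[(g-1)X^2-\nu XY\big]=(u^0)^2+\lambda_*u^0x .
\end{equation}
Now let $q=q_{g(a)}(v)=:v^\top P(a)v$. By~\eqref{eq:g} and~\eqref{eq:pos},
\[
a\|P\|+a\|P'\|+a^2\|P''\|\le C\theta,\qquad q\le C\theta b,\qquad |v^\top P'v|\le C\theta,\qquad a|u^0|\le C\theta|v| .
\]
In particular $uz=-u^0+O(\theta|v|+\alpha b)$. Lemma~\ref{lem:gen} and~\eqref{eq:exact} then give
\[
\LL q=u^2+\lambda_*ux+O\big(\theta|v|^2+\alpha b|v|+\alpha^2b^2\big).
\]

\step{2} The same lemma gives
\[
\LL(4b+|v|^2)=4aux-2\mu|v|^2-4\kappa ab|v|^2\le-2\mu|v|^2+C(\theta|v|^2+\alpha b|v|).
\]
Set $J=2\lambda_*b-q+\varepsilon(4b+|v|^2)$. If $\theta$ is small compared with $\varepsilon$, then $\lambda_*b\le J\le(2\lambda_*+8\varepsilon)b$, and Young's inequality yields
\begin{equation}\label{eq:super}
u^2+\LL J\le-\varepsilon\mu|v|^2+C_\varepsilon\alpha^2b .
\end{equation}

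\step{3} Fix $\varepsilon$, $\theta$ and $g$; constants may now depend on them. Condition (i) of Theorem~\ref{thm:escape} holds with $k=2\mu g_0(1,-\nu)^\top$, because $A+e_1k^\top$ has trace $2\mu(g_0-1)>0$. Next,
$\GG J=-4\sqrt\kappa(\lambda_*+2\varepsilon)ab+O(|v|^2)$. By~\eqref{eq:pos}, this implies both $|\GG J|\le CaJ$ and $a^2b^2\le C((\GG J)^2+b|v|^2)$. Using~\eqref{eq:super}, we obtain
\[
\frac{\LL\sqrt J}{\sqrt J}=\frac{\LL J}{2J}-\frac{(\GG J)^2}{8J^2}
\le C\alpha^2-c\,\frac{b|v|^2+(\GG J)^2}{b^2}\le C\alpha^2-ca^2 .
\]
So condition (ii) holds as well. Finally, It\^o's formula, \eqref{eq:super} and~\eqref{eq:escape} give $\En(u_\alpha)\le J(\rho_0)+C\alpha^{2-p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large detuning, the last assertion follows from Theorem~\ref{thm:large}. In the other cases it follows from Theorem~\ref{thm:lam} with $\beta=2$ and $\gamma$ close to $\gamma_c=\lambda_*$. Hence $\En_*(\rho_0)\le2\lambda_*b_0$ for all $\rho_0$, which is an equality if $\eta=1$.

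If $\eta<1$ and $\rho_0$ is diagonal, letting $t\to\infty$ in~\eqref{eq:low} shows that every stabilizing control satisfies
$\En(u)\ge2\lambda_*b_0+c\,\E\int_0^\infty a_tu_t^2dt$. This proves the formula. For any $\eta$, a control attaining the infimum from a diagonal state would thus satisfy $au^2=0$ almost everywhere. Then $ux=0$ by~\eqref{eq:pos}, so $\E b_t$ is constant, which forces $b_0=0$.
\end{proof}

\subsubsection*{3) Role of the parameters}
We comment informally on the mechanism for $\omega=0$. With $\alpha=0$, the closed loop linearized at the antipodal eigenstate is $dx=(\gamma-\frac M2)x\,dt+\sqrt\kappa\,x\,dW$. Its second moment grows as soon as $\gamma>\mu$, whereas its paths decay as long as $\gamma<\mu+\kappa$. Almost optimal gains lie at the lower edge of this window. The term in $\alpha$ only seeds a small coherence, and the term in $\gamma$ amplifies it on the rare records that imitate the target for a long time. The exponent $\beta$ has no effect on the limiting energy. The price of this strategy is a long wait, which we now quantify for arbitrary controls.

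\section{Energy versus Preparation Time}\label{sec:time}
Let $\omega=0$ and let $\rho_0\ne\bar\rho$ be diagonal, so that $x_0=0$ and $y_t\equiv0$. Fix $m\ge1$. The least preparation time allowed by an excess energy $\Delta b_0$ is
\[
T(\Delta)=\inf\Big\{\E\int_0^\infty b_t^m\,dt:\ u\text{ stabilizing},\ \En(u)\le\big((1-\eta)M+\Delta\big)b_0\Big\}.
\]
For $m=2$, the integral is proportional to the record divergence of~\cite{bo}.

\begin{thm}\label{thm:time}
Let $\omega=0$ and let $\rho_0\ne\bar\rho$ be diagonal. As $\Delta\downarrow0$, with the other parameters fixed,
\[
\log T(\Delta)\sim4\pi\eta\sqrt{\frac{M}{(1-\eta)\Delta}}\quad\text{if }\eta<1,\qquad\qquad
\log T(\Delta)\sim\frac{8M}{\Delta}\quad\text{if }\eta=1 .
\]
\end{thm}
\begin{proof}
Both bounds come from one Riccati equation. Fix $\varepsilon\in(0,1)$; constants may depend on $\varepsilon$ but not on $\Delta$.

\step{1} Let $\lambda>\mu$ and $J=2\lambda b-q(x)$, where $q(0)=0$ and $q'$ is Lipschitz and piecewise $C^1$. It\^o's formula applies to such functions~\cite[Ch.~VI]{ry}, and
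\begin{equation}\label{eq:Xi}
\Xi:=u^2+\LL J=u^2+u(\lambda x-zq')+\tfrac M2xq'-\tfrac\kappa2z^2x^2q'' .
\end{equation}
Wherever $q'(x)=x\,h(\log|x|)$ for a function $h$ with derivative $\dot h$, this is
\begin{equation}\label{eq:square}
\Xi=\big(u+\tfrac12(\lambda-zh)x\big)^2-x^2\big[\tfrac14(\lambda-zh)^2-\tfrac M2h+\tfrac\kappa2z^2(h+\dot h)\big].
\end{equation}
At $z=-1$ the bracket equals $D(h)+\frac\kappa2\dot h$, where
\[
D(h)=\tfrac14(\lambda+h)^2-\mu h=\tfrac14(h+\lambda-2\mu)^2+\mu(\lambda-\mu).
\]
A solution of $\frac\kappa2\dot h=-D(h)$ crosses an interval $I\subset[0,\infty)$ in time $\ell(I)=\frac\kappa2\int_Idh/D(h)$. Put
\[
\ell_\lambda=\frac{\pi\kappa}{\sqrt{\mu(\lambda-\mu)}}\quad\text{if }\mu>0,\qquad \ell_\lambda=\frac{2\kappa}\lambda\quad\text{if }\mu=0 .
\]
For $\lambda$ close to $\mu$, choose an interval $I_\lambda$ on which $2D(h)\le\kappa h$, as follows. If $\mu>0$, take a small fixed closed interval centered at $\mu$. If $\mu=0$, take $[2\lambda^2/\kappa,\kappa/2]$. Direct integration gives
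\[
\ell(I_\lambda)\sim\ell([0,3M])\sim\ell_\lambda\qquad\text{as }\lambda\downarrow\mu .
\]
The theorem asserts that $\log T(\Delta)\sim2\ell_\lambda$ for $\lambda=\mu+\Delta/2$.

\step{2} For the lower bound, take $\lambda=\mu+(1+\varepsilon)\Delta/2$ and $\ell=\ell(I_\lambda)$. On $[-\ell,0]$, let $h$ be the solution of $\frac\kappa2\dot h=-D(h)$ that crosses $I_\lambda$. Extend it continuously by a constant to $(-\infty,-\ell]$, and set $q'(x)=x\,h(\log|x|)$. Then $q\ge0$, $h\ge0$ and $h+\dot h\ge0$. The bracket in~\eqref{eq:square} is therefore largest at $z=-1$, where it vanishes if $|x|>e^{-\ell}$. Consequently $\Xi\ge-Ce^{-2\ell}$ for all states and all $u$.

Consider a control that competes in the definition of $T(\Delta)$, with $T_u=\E\int_0^\infty b_t^mdt$ finite. The time $\tau=\inf\{t:b_t\le\Delta^2\}$ satisfies $\E\tau\le\Delta^{-2m}T_u$. It\^o's formula up to $\tau$ gives
\[
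(2\mu+\Delta)b_0\ \ge\ \En(u)\ \ge\ 2\lambda(b_0-\Delta^2)-Ce^{-2\ell}\Delta^{-2m}T_u .
\]
Hence $T(\Delta)\ge c\Delta^{2m+1}e^{2\ell}$ for small $\Delta$, that is, $\log T(\Delta)\ge(2-o(1))\ell_\lambda$.

\step{3} For the upper bound, take $\lambda=\mu+(1-\varepsilon)\Delta/2$, with $\Delta$ so small that $\lambda\le M$. Put
\[
r_1=\Delta^6,\qquad r_0=r_1\exp\big(-\ell([0,3M])/(1-\varepsilon)\big).
\]
On $[\log r_0,\log r_1]$, let $h$ decrease from $3M$ to $0$ according to $\frac\kappa2\dot h=-(1-\varepsilon)D(h)$, and let $h=0$ afterwards. With $\hat x=\max(x,r_0)$ and $h=h(\log\hat x)$, define
\[
q'(x)=h\,\hat x,\qquad u=\tfrac12\min(z,0)\,(\lambda+h)\,\hat x .
\]
This is a Lipschitz feedback law. Since $uz\ge0$ and $x_0=0$, variation of constants in~\eqref{eq:sme} gives $x_t\ge0$. Thus $ux\le0$, the process $b_t$ is a supermartingale, and~\eqref{eq:sqrt} implies
\begin{equation}\label{eq:bulk}
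\E\int_0^\infty a_t^2\sqrt{b_t}\,dt\le2/\kappa .
\end{equation}

We estimate $\Xi$ for $x\ge0$ in two ways. First evaluate the expression~\eqref{eq:Xi} at $z=-1$. For $x>r_0$, formula~\eqref{eq:square} gives $\Xi\le-\varepsilon D(h)x^2\le-c\Delta^2x^2$. For $x<r_0$, we have $q''=0$ and
\[
\Xi\le r_0^2\big[\tfrac14(\lambda^2-9M^2)+\tfrac32M^2\big]\le-\tfrac12M^2r_0^2 .
\]
The expression~\eqref{eq:Xi} is Lipschitz in $z\in[-1,1]$ with constant $C\hat x^2$. So there is $c_1>0$ such that $\Xi\le-c\Delta^2r_0^2$ whenever $a\le c_1\Delta^2$.

Second, $\Xi\le Cr_1\sqrt b$ at every state with $x\ge0$. Indeed, if $x>r_1$, then $\Xi=u^2+\lambda ux\le0$. If $x\le r_1$ and $z<0$, then $\Xi\le Cr_1^2$ and $b\ge\frac12$. If $x\le r_1$ and $z\ge0$, then $u=0$ and $\Xi\le Cr_1x$, with $x\le2\sqrt b$.

We use the first estimate for $a\le c_1\Delta^2$ and the second for $a>c_1\Delta^2$, and get
\[
\Xi+c\Delta^2r_0^2\,b\le Cr_1\Delta^{-4}a^2\sqrt b=C\Delta^2a^2\sqrt b .
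\]
Since $q\le Cr_1^2$, It\^o's formula and~\eqref{eq:bulk} give, for small $\Delta$,
\[
\En(u)+c\Delta^2r_0^2\,\E\int_0^\infty b_t\,dt\le2\lambda b_0+C\Delta^2\le(2\mu+\Delta)b_0 .
\]
In particular the supermartingale $b_t$ tends to $0$, and the control meets the energy budget. As $b^m\le b$, we obtain $T(\Delta)\le C\Delta^{-2}r_0^{-2}$, that is, $\log T(\Delta)\le(2+o(1))\ell_\lambda/(1-\varepsilon)$. Letting $\varepsilon\to0$ in Steps 2 and 3 proves the theorem.
\end{proof}

\section{Extension to $N$-Level Systems}\label{sec:N}
Consider, on $N\times N$ density matrices with $N\ge2$,
\begin{equation}\label{eq:N}
d\rho=\big(-i[H_0+uH,\rho]+L\rho L-\tfrac12L^2\rho-\tfrac12\rho L^2\big)dt+\sqrt\eta\,\big(L\rho+\rho L-2\Tr(L\rho)\rho\big)dW .
\end{equation}
Here $L=\mathrm{diag}(l_1,\dots,l_N)$ and $H_0=\mathrm{diag}(E_1,\dots,E_N)$ are real, and $H$ is Hermitian. Let $\Pi_j$ be the $j$-th eigenstate, labeled so that the target is $\Pi_1$. We put $b=1-\rho_{11}$ and define $\En_*$ as before. The assumptions below hold for the angular momentum systems of~\cite{mvh,lam2}, with any target eigenstate.

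\begin{thm}\label{thm:N}
Assume that the $l_j$ are distinct and that the graph with an edge $\{j,k\}$ whenever $H_{jk}\ne0$ is connected. There are $c,C>0$ and $\eta_0<1$, depending only on $H_0,H,L$, such that for all $\eta\in[\eta_0,1]$ and all diagonal $\rho_0$,
\[
c\,(1-\eta)\,b_0\le\En_*(\rho_0)\le C\,(1-\eta)\,b_0 .
\]
The upper bound holds for every initial state.
\end{thm}
\begin{proof}
We prove the lower bound in Step 1 and the upper bound in Steps 2 and 3.

\step{1} Suppose first that $\rho_0$ is positive definite. So is $\rho_t$, because $\log\det\rho_t$ has a drift bounded from below and a bounded diffusion coefficient. Let
\[
S_{jk}=\rho_{jj}+\rho_{kk},\qquad q_{jk}=|\rho_{jk}|^2/S_{jk},\qquad q=\sum_{j<k}q_{jk}.
\]
For $u=0$, It\^o's formula gives
\[
\LL q_{jk}=-(l_j-l_k)^2\Big[1-\eta\,\frac{(\rho_{jj}-\rho_{kk})^2}{S_{jk}^2}\Big]q_{jk}\le-c(1-\eta)q_{jk}.
\]
The entries $(j,j)$, $(j,k)$ and $(k,k)$ of $[H,\rho]$ are $O(\sqrt{S_{jk}})$, and $|\rho_{jk}|\le S_{jk}$. Hence the control adds at most $C|u|\sqrt q$ to $\LL q$. Also $|\LL b|\le C|u|\sqrt q$. Therefore
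\[
(1-\eta)\,\LL(q-b)\le-c(1-\eta)^2q+C(1-\eta)|u|\sqrt q\le Cu^2 .
\]
For diagonal $\rho_0$, this gives $(1-\eta)(b_0-\E b_t)\le C\En(u)$. For a fixed process $u$, the solution depends continuously on $\rho_0$ in mean square, by Gr\"onwall's lemma: the commutator does not contribute to the Hilbert--Schmidt distance between two solutions. The inequality thus extends to singular diagonal states, and we let $t\to\infty$.

\step{2} Let $d_j$ be the graph distance from $j$ to $1$, and $f(\rho)=\sum_jd_j\rho_{jj}\le Nb$. Fix $j\ne1$ and a neighbor $k$ with $d_k=d_j-1$. Write $\delta_m=l_m-l_j$ and $\omega_m=E_m-E_j$. A \emph{burst} of length $\tau$ and size $\epsilon$ is the control
\[
u_t=\epsilon\cos(\omega_kt)\,Z_t,\qquad Z_t=\exp\big(\sqrt\eta\,\delta_kW_t-\eta\delta_k^2t\big),\qquad 0\le t\le\tau .
\]
Since $\E Z_t^2=1$, its energy is at most $\epsilon^2\tau$.

Start it from a state with $\|\rho_0-\Pi_j\|\le\epsilon^2$, and keep $\tau,\eta$ fixed. By Gr\"onwall's lemma, $\rho_t-\Pi_j=O(\epsilon)$ in $L^4$, and then $\rho_t=\Pi_j+\epsilon\chi_t+O(\epsilon^2)$ in $L^2$, uniformly in $t\le\tau$ and in $\rho_0$. Here $\chi$ solves the linearized equation with $\chi_0=0$. Its only nonzero entries are $\chi_{mj}=\overline{\chi_{jm}}$ for $m\ne j$, and
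\[
d\chi_{mj}=\big[-(i\omega_m+\tfrac12\delta_m^2)\chi_{mj}-iH_{mj}\cos(\omega_kt)Z_t\big]dt+\sqrt\eta\,\delta_m\chi_{mj}\,dW .
\]
The product rule gives
\[
\E[Z_t\chi_{mj}(t)]=-iH_{mj}\int_0^te^{-(\Gamma_m+i\omega_m)(t-s)}\cos(\omega_ks)\,ds,\qquad
\Gamma_m=\tfrac{1-\eta}2\,\delta_m^2+\tfrac\eta2(l_m-l_k)^2 .
\]
The drift of $\rho_{mm}$ is $-iu[H,\rho]_{mm}$. For $m\neq j$ we deduce that
$\E\rho_{mm}(\tau)-\rho_{mm}(0)=\epsilon^2|H_{mj}|^2I_m+O(\epsilon^3)$, where
\[
I_m=\int_0^\tau\!\!\int_0^\tau e^{-\Gamma_m|t-s|}\cos(\omega_m(t-s))\cos(\omega_kt)\cos(\omega_ks)\,ds\,dt .
\]
If $\eta\ge\frac12$ and $m\ne k$, then $|I_m|\le2\tau/\Gamma_m\le C\tau$. In contrast,
\[
I_k\ge\Big(\int_0^\tau\cos^2(\omega_kt)\,dt\Big)^2-\Gamma_k\tau^3\ge\frac{\tau^2}9-C(1-\eta)\tau^3 .
\]
We sum these estimates with the weights $d_m-d_j$. There are thus $\tau_0,c_0,c>0$, independent of $\eta\geq\frac12$ and of $j$, with the following property. If $\tau\ge\tau_0$, $(1-\eta)\tau\le c_0$ and $\epsilon$ is small enough, then
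\begin{equation}\label{eq:burst}
\E f(\rho_\tau)\le f(\rho_0)-c\,\epsilon^2\tau^2 .
\end{equation}

\step{3} Apply $u=0$ until the state is within distance $\epsilon^2$ of some $\Pi_j$ with $j\ne1$. Then apply the corresponding burst, built from the subsequent increments of $W$, and repeat. Between bursts, $f(\rho_t)$ is a bounded martingale. By~\eqref{eq:burst} and optional stopping, the expected number of bursts is at most $f(\rho_0)/(c\epsilon^2\tau^2)$. Hence $\En(u)\le Nb_0/(c\tau)$.

Almost surely there are finitely many bursts. Afterwards the state follows the uncontrolled dynamics, which converges almost surely to an eigenstate (see~\cite{adler} or~\cite[Lemma~2.1]{csr}; $H_0$ does not affect the populations). No further burst is triggered, so this eigenstate is $\Pi_1$ and the control is stabilizing. It remains to take $\tau=c_0/(1-\eta)$ if $\eta<1$ is close to $1$, and to let $\tau\to\infty$ if $\eta=1$.
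\end{proof}

\section{Conclusions and Future Works}
For a spin-$\frac12$ system in a diagonal initial state, choosing the outcome of the measurement has an exact minimal energy, which vanishes precisely when the detector is perfect or the state is already the target. For perfect detection or moderate detuning, the controller of~\cite{lam} approaches this value, so no causal control improves on it. At zero detuning, the logarithm of the preparation time diverges like $\Delta^{-1/2}$ for an imperfect detector and like $\Delta^{-1}$ for a perfect one, where $\Delta$ measures the excess energy.

Three questions remain open. For $\eta<1$ and non-diagonal initial states, our results only give
$2\lambda_*b_0-3\mu|v_0|^2\le\En_*(\rho_0)\le2\lambda_*b_0$. We have not treated the trade-off with time for $\omega\ne0$. Finally, for $N\ge3$ we have obtained the order of the minimal energy but not its constant.

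\appendix
\section{Appendix}
\begin{lem}\label{lem:gen}
Let $P:[0,1]\to\mathbb R^{2\times2}$ be symmetric and of class $C^2$. With $b=1-a$ and primes denoting derivatives in $a$,
\[
\LL\big(v^\top P(a)v\big)=2Pv\cdot(Av+uz\,e_1)-\tfrac12ux\;v^\top P'v+2\kappa\,ab\;v^\top(abP)''v .
\]
\end{lem}
\begin{proof}
Apply It\^o's formula with~\eqref{eq:vb} and $da=-db$. Besides the first two terms on the right-hand side, one obtains the quadratic form in $v$ with matrix
\[
-\kappa P+\kappa z^2P-4\kappa\,ab\,zP'+2\kappa\,a^2b^2P''=2\kappa\,ab\,\big(-2P-2zP'+abP''\big).
\]
The last bracket is $(abP)''$, because $(ab)'=-z$ and $(ab)''=-2$.
\end{proof}

\end{document}
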